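\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\TV}{\mathsf{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

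\title{Diffusion Models Need No Early Stopping\\ Under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in Kullback--Leibler (KL) divergence for diffusion samplers on a $d$-dimensional manifold compare the output with the data blurred by Gaussian noise of variance $\delta$, and they deteriorate as $\delta\to0$. We show that the sampler itself does not. If the data has a density bounded above and below on a compact manifold, then DDPM with step size $\kappa$ has discretization error $\widetilde O(\kappa^2d^2)$ in KL, independently of $\delta$ and of the ambient dimension. The bound holds at $\delta=0$, where it compares the limit of the sampler with the singular data distribution itself. Convergence in total variation without early stopping extends to every compactly supported rectifiable distribution. It does not follow from low dimension alone: there is an atomless distribution of covering dimension zero on which DDPM collapses to a countable set at every step size. Finally, for Lipschitz densities, $\widetilde O(d/\varepsilon)+\log_2\log(1/\delta)$ steps give KL error $\varepsilon^2$. No algorithm using $L^2$-accurate scores can improve the second term by more than an additive constant.
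\end{abstract}

\section{Introduction}
Diffusion models \citep{ho,song} generate data in $\R^D$ by removing Gaussian noise in a sequence of small steps, each of which calls a learned denoiser. A common explanation of their efficiency is the \emph{manifold hypothesis}: the data distribution $\mu$ lives on a manifold of dimension $d\ll D$.

The role of $d$ is now well understood. After the bound of \citet{benton}, which is linear in $D$, and those of \citet{liyan} and \citet{adr}, which are polynomial in $d$, \citet{pad} and \citet{hwc} proved that the DDPM sampler needs a number of steps at most linear in $d$. \citet{lhc} improved the dependence on the accuracy in total variation. More elaborate samplers reach high accuracy \citep{ccdr}, and about $\sqrt d$ evaluations suffice when the scores are accurate enough \citep{settling,wz}, matching a lower bound of \citet{xp}.

None of these results is about $\mu$ itself. The sampler is stopped early, at a noise variance $\delta>0$, and is compared with $\mu*\cN(0,\delta\Id)$. The bounds diverge as $\delta\to0$. For instance, with step size $\kappa$ the discretization error in \citet{pad} is of order $\kappa d\log^2(1/\delta)$, and the query bound of \citet{settling} carries a factor $\log^6(1/\delta)$. These analyses pay for every scale between $1$ and $\sqrt\delta$. They also use little about the manifold beyond its covering numbers, so they treat a sphere and a Cantor set alike.

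This leaves a basic question open. Do the errors made at successive scales accumulate, so that a sampler which is never stopped becomes singular with respect to the data? The answer turns out to depend on the geometry of the data and not only on its dimension.

\subsection*{Our Contribution}
We prove that on manifolds the errors do not accumulate.
\begin{itemize}
\item Under the assumptions of \citet{pad}, and for the same update rule, the KL discretization error is $\widetilde O(\kappa^2d^2)$ for every $\delta\ge0$ (Theorem~\ref{thm:main}). The density may be merely measurable. At $\delta=0$ this is a KL guarantee for $\mu$ itself.
\item The error in total variation tends to zero with $\kappa$, uniformly in $\delta\ge0$, for every compactly supported rectifiable distribution (Theorem~\ref{thm:rect}). This allows corners, intersections, pieces of different dimensions and arbitrary densities.
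\item No assumption on covering numbers can give such a result. For a certain distribution of covering dimension zero, the output is singular with respect to the data however small $\kappa$ is (Theorem~\ref{thm:collapse}).
\item For a Lipschitz density, the cost of reaching resolution $\delta$ drops from a factor $\mathrm{polylog}(1/\delta)$ to an \emph{additive} $\log_2\log(1/\delta)$ steps (Theorem~\ref{thm:loglog}). This is optimal among all algorithms, including the leading constant (Theorem~\ref{thm:lower}).
\end{itemize}

We bound the error by the total bending of the trajectories of the probability flow. The main step is to show that this bending has a finite sum over all scales. \citet{pad} exploit the fact that the posterior mean is a martingale. We work with the posterior entropy and covariance. A suitable combination of them is a supermartingale up to the variance of the posterior away from its best $d$-plane. That variance is a version of the flatness coefficient of \citet{jones}, and on a manifold it is summable over scales.

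Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:scheme} relates DDPM to the probability flow. Section~\ref{sec:results} states the results, Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The other proofs are in the appendices.

\paragraph{Related work:}
\citet{pidstrigach} showed that a continuous-time diffusion model can produce a law equivalent to a singular data law, under an integrability condition on the drift error. The error caused by discretization does not satisfy that condition; see Remark~\ref{rem:path}. \citet{debortoli} compares the discrete sampler with $\mu$ in Wasserstein distance, and \citet{ainr} study recovery of the support. \citet{conforti} remove early stopping when $\mu$ has finite Fisher information in $\R^D$, which excludes the manifold case. Comparing a stochastic sampler with a probability flow step followed by fresh noise is a known device. It is used by \citet{jz} and \citet{jzl} to obtain second-order rates in terms of the ambient dimension, and Proposition~\ref{prop:flow} is a version of it. What is new here is the summation over all scales and its consequences. We do not improve the best known dependence on $d$ for general samplers.

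\section{Preliminaries}\label{sec:prelim}
\subsection{Diffusion Models}
Let $\mu$ be a compactly supported distribution on $\R^D$, and let $X\sim\mu$ and $Z\sim\cN(0,\Id)$ be independent. We index noise levels by the log signal-to-noise ratio $s\in\R$ and write
\[
\lambda=e^s,\qquad \sigma=e^{-s/2},\qquad U_s=X+\sigma Z .
\]
The law of $U_s$, and also its density, is denoted by $\mu_s$. The Ornstein--Uhlenbeck process at time $t$ has the law of $e^{-t}U_s$ with $\sigma^2=e^{2t}-1$, so this is only a change of coordinates. The posterior and the denoiser are
\[
\pi_{s,u}(\mathrm dx)\propto e^{-|u-x|^2/(2\sigma^2)}\mu(\mathrm dx),\qquad m_s(u)=\int x\,\pi_{s,u}(\mathrm dx).
\]
Since $\nabla\log\mu_s(u)=(m_s(u)-u)/\sigma^2$, a score estimate is the same thing as an estimate $\hat m_s$ of $m_s$.

A \emph{schedule} is a sequence $s_0<s_1<\dots<s_K$. Put $h_k=s_{k+1}-s_k$, $\theta_k=e^{-h_k}$ and $\Delta_k=\lambda_{k+1}-\lambda_k$. The DDPM sampler is
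\begin{equation}\label{eq:ddpm}
\hat U_{k+1}=\theta_k\hat U_k+(1-\theta_k)\hat m_{s_k}(\hat U_k)+\sigma_k\sqrt{\theta_k(1-\theta_k)}\,Z_k,\qquad \hat U_0\sim\cN(0,\sigma_0^2\Id),
\end{equation}
with independent standard Gaussians $Z_k$. This is the update rule of \citet{pad} in our coordinates. The output is $\hat X=\hat U_K$, and the target is $\mu^\delta=\mu*\cN(0,\delta\Id)$ with $\delta=\sigma_K^2$.

We allow $K=\infty$, with $s_k\to\infty$. Then $\delta=0$ and $\mu^0=\mu$. The output $\hat X$ is $\lim_k\hat U_k$ if the limit exists, and a failure symbol otherwise. Passing to the limit is necessary for a comparison with a singular $\mu$, because every $\hat U_k$ has a Lebesgue density.

\subsection{Assumptions and Notation}
\begin{assumption}\label{as:1}
The support of $\mu$ is a compact $C^2$ manifold $M$ without boundary, of dimension $d\ge1$. It lies in the unit ball and has diameter at most $1$.
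\end{assumption}
\begin{assumption}\label{as:2}
For some $C\ge1$, the reach of $M$ is at least $\tau:=e^{-C}$, and $\mu$ has a density $f$ with respect to the volume measure satisfying $e^{-dC}\le f\le e^{dC}$.
\end{assumption}
These are the geometric assumptions of \citet{pad}. The facts about reach that we use are listed in Appendix~\ref{app:geometry}.
\begin{assumption}\label{as:score}
The estimated denoiser satisfies
$\sum_{k<K}\Delta_k\,\E|\hat m_{s_k}(U_{s_k})-m_{s_k}(U_{s_k})|^2\le\varepsilon_{score}^2$.
\end{assumption}
The schedule of \citet{pad} with parameter $\kappa<1/4$ has $h_k\le3\kappa$, and on it Assumption~\ref{as:score} agrees with their score assumption up to an absolute factor. When $K=\infty$ the sum runs over infinitely many levels.

The symbol $\lesssim$ hides absolute constants unless we say otherwise. A random variable inside $\KL$ or $\TV$ stands for its law. Balls $B(x,r)$ are closed, $\|\cdot\|_p$ is the $L^p$ norm, and $\|\cdot\|_F$ is the Frobenius norm.

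\section{Discretization Scheme}\label{sec:scheme}
The usual analysis compares \eqref{eq:ddpm} with the time reversal of the noising process. That comparison cannot give a bound that is uniform in $\delta$.
\begin{remark}\label{rem:path}
Consider Lebesgue measure on a $d$-plane. Along the plane, a step of the time reversal has variance $(1-\theta_k)\sigma_k^2$, and a step of \eqref{eq:ddpm} has $\theta_k$ times that variance. This costs $\frac d2(e^{h_k}-1-h_k)\approx dh_k^2/4$ in KL at every step, at all scales. Yet the marginals are exactly right, because Lebesgue measure on the plane is invariant under any amount of tangential noise.
\end{remark}
We therefore use another reference chain with the same marginals. The probability flow
\begin{equation}\label{eq:flow}
\frac{\mathrm du}{\mathrm d\sigma}=\frac{u-m_s(u)}{\sigma},\qquad s=-2\log\sigma,
\end{equation}
transports the laws $\mu_s$ into one another. Let $\Phi_k$ be its flow map from noise level $\sigma_k$ to $\theta_k\sigma_k$. The \emph{reference chain} of $\mu$ is
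\begin{equation}\label{eq:ref}
\tilde U_{k+1}=\Phi_k(\tilde U_k)+\sigma_k\sqrt{\theta_k(1-\theta_k)}\,Z_k,\qquad \tilde U_0\sim\mu_{s_0}.
\end{equation}
Since $\theta_k^2\sigma_k^2+\theta_k(1-\theta_k)\sigma_k^2=\sigma_{k+1}^2$, we have $\tilde U_k\sim\mu_{s_k}$ for every $k$. With exact scores, the two chains differ only through the remainder $\cR_k$, whose cost we call $\epsilon_k$:
\[
\cR_k(u)=\Phi_k(u)-\theta_ku-(1-\theta_k)m_{s_k}(u),\qquad
\epsilon_k=\frac{\E|\cR_k(U_{s_k})|^2}{\theta_k(1-\theta_k)\sigma_k^2}.
\]
The remainder vanishes when the trajectories of \eqref{eq:flow} are straight lines traversed at constant speed. To measure the deviation from this, fix $(s,u)$, write $\pi=\pi_{s,u}$ and $m=m_s(u)$, and set
\begin{equation}\label{eq:defs}
\zeta=\frac{x-m}\sigma,\quad z=\frac{u-m}\sigma,\quad P=\E_\pi[\zeta\zeta^\top],\quad g=Pz,\quad q=\E_\pi[\zeta|\zeta|^2],\quad b=g-q .
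\end{equation}
We will see that $b/\sigma$ is the acceleration of the flow.
\begin{definition}
Let $a(s)=\E|b_s(U_s)|^2$. The \emph{bending energy} of $\mu$ is $\cB(\mu)=\int_{\R}a(s)\dd s$.
\end{definition}
The bending energy is invariant under dilations and rigid motions.

\begin{proposition}\label{prop:flow}
Let $\mu$ be compactly supported and let Assumption~\ref{as:score} hold. Let $\mathbf P$ be the path law of \eqref{eq:ref}, and $\mathbf Q$ that of \eqref{eq:ddpm} started from $\mu_{s_0}$. Then $\KL(\mathbf P\|\mathbf Q)\le\varepsilon_{score}^2+\sum_k\epsilon_k$. If $K=\infty$, then $\tilde U_k$ converges almost surely to a limit with law $\mu$. For $K\le\infty$,
\begin{equation}\label{eq:kl}
\KL(\mu^\delta\|\hat X)\le\varepsilon_{score}^2+\tfrac12\lambda_0\E|X|^2+\sum_{k<K}\epsilon_k .
\end{equation}
Moreover $\epsilon_k\le e^{h_k}\sup_{s\ge s_k}a(s)$. If $h_k\le\kappa\le1$ for all $k$, then $\sum_{k<K}\epsilon_k\le\kappa^2\int_{s_0}^{s_K+1}a(s)\dd s$.
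\end{proposition}

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\cB(\mu)\lesssim d^2(C+\log d)^2$. If Assumption~\ref{as:score} also holds, then for every finite or infinite schedule with $h_k\le\kappa\le1$,
\[
\KL(\mu^\delta\|\hat X)\lesssim\varepsilon_{score}^2+\lambda_0+\kappa^2d^2(C+\log d)^2 .
\]
\end{theorem}
The three terms are the score, initialization and discretization errors. The last two involve neither $\delta$ nor $D$. Taking $\lambda_0=\varepsilon^2$ and equal steps gives the following.
\begin{corollary}
Under the same assumptions, let $\varepsilon,\delta\in(0,1/4)$. Steps of size at most $\varepsilon/(d(C+\log d))$ give $\KL(\mu^\delta\|\hat X)\lesssim\varepsilon_{score}^2+\varepsilon^2$ with
\[
K\lesssim \varepsilon^{-1}d(C+\log d)\log\frac1{\varepsilon\delta}.
\]
If steps of that size are continued forever, then $\KL(\mu\|\hat X)\lesssim\varepsilon_{score}^2+\varepsilon^2$.
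\end{corollary}

\paragraph{Beyond smooth manifolds.}
Call $\mu$ \emph{rectifiable} if it is a countable mixture of distributions, each absolutely continuous with respect to the surface measure on a rotated Lipschitz graph. The graphs may have any dimensions from $0$ to $D$. This is the usual notion from geometric measure theory, with mixed dimensions allowed.
\begin{theorem}\label{thm:rect}
Let $\mu$ be compactly supported and rectifiable. Run \eqref{eq:ddpm} with exact scores on the infinite schedule $s_k=\log\kappa+\kappa(k+\omega)$, where the offset $\omega$ is uniform on $[0,1]$. Then
\[
\lim_{\kappa\to0}\E_\omega\Big[\TV(\mu,\hat X)+\sup_k\TV(\mu_{s_k},\hat U_k)\Big]=0 .
\]
\end{theorem}

\paragraph{Low dimension is not enough.}
The next distribution has very small covering numbers, so the early-stopped guarantees apply to it at every $\delta>0$.
\begin{theorem}\label{thm:collapse}
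Let $\mu$ be the law of $\sum_{j\ge3}\xi_j\exp(-10^j)$, where the $\xi_j$ are independent Bernoulli variables with means $1/(j\log j)$. Then $\mu$ has no atoms and its support has covering (Minkowski) dimension zero. For every infinite schedule with $0<\inf_kh_k\le\sup_kh_k\le1$, the sampler \eqref{eq:ddpm} with exact scores converges almost surely to a point of a fixed countable set. Hence $\TV(\mu,\hat X)=1$ and $\TV(\mu_{s_k},\hat U_k)\to1$.
\end{theorem}
The sampler factorizes over products, so multiplying by a sphere gives a singular output in any covering dimension $d$.

\paragraph{The cost of resolution.}
If the density has some continuity, then almost all small scales can be skipped. We also consider the uniform accuracy condition
\begin{equation}\label{eq:uniform}
\E|\hat m_s(U_s)-m_s(U_s)|^2\le\varepsilon_0^2\min(\sigma,1)^4\qquad\text{for all }s .
\end{equation}
For $\sigma\le1$ it says that the score has $L^2$ error at most $\varepsilon_0$, as in \citet{chen}.
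\begin{theorem}\label{thm:loglog}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that $|\log f(x)-\log f(y)|\le e^C|x-y|^\alpha$ on $M$ for some $\alpha\in(0,1]$. For $\varepsilon,\delta\in(0,1/4)$ there is a schedule, depending only on $(d,C,\alpha,\varepsilon,\delta)$, with $\sigma_K^2=\delta$ and
\[
K\le O_\alpha\Big(\frac{d\,(C+\log(d/\varepsilon))^2}{\varepsilon}\Big)+\frac{\log\log(1/\delta)}{\log(1+\alpha)},
\]
such that $\KL(\mu^\delta\|\hat X)\lesssim\varepsilon_{score}^2+\varepsilon^2$ under Assumption~\ref{as:score}. If $\alpha=1$, then \eqref{eq:uniform} implies Assumption~\ref{as:score} on this schedule with $\varepsilon_{score}\lesssim\varepsilon_0$.
\end{theorem}
Long steps give large weights $\Delta_k$ to the errors at small noise levels. The last sentence of the theorem says that ordinary $L^2$ accuracy still suffices. The long steps only need an input close in total variation to $\mu_{\bar s}$, for a level $\bar s$ that does not depend on $\delta$. They can therefore be appended to any other sampler, such as that of \citet{settling}.

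\paragraph{Tightness of the doubly logarithmic term.}
Uniform distributions on the circles below satisfy the hypotheses of Theorem~\ref{thm:loglog} with $d=\alpha=1$ and $C=2$.
\begin{theorem}\label{thm:lower}
Fix $\varepsilon_0>0$. Consider a randomized algorithm that makes at most $Q$ adaptive queries $(s,u)\mapsto\hat m_s(u)$. Suppose that its output is within total variation $1/2$ of $\mu^\delta$ whenever $\mu$ is uniform on a centered circle in $\R^2$ of radius in $[1/4,1/2]$ and $\hat m$ satisfies \eqref{eq:uniform}. Then $Q\ge\log_2\log(1/\delta)-O_{\varepsilon_0}(1)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The lemmas of this section are proved in Appendix~\ref{app:lemmas}. By Proposition~\ref{prop:flow}, it suffices to bound $\cB(\mu)$.

Realize all noise levels on one space by $U_s=X+W_\lambda/\lambda$, where $W$ is a Brownian motion independent of $X$. The posterior process $\pi_{s,U_s}$ is then stochastic localization \citep{eldan}. Evaluate the quantities \eqref{eq:defs} at $(s,U_s)$, and put $H_s=\KL(\pi_{s,U_s}\|\mu)$.
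\begin{lemma}\label{lem:ito}
On every bounded interval of levels there is a Brownian motion $B$ such that
\[
\mathrm dH=\tfrac12\tr P\dd s+\ip{g-\tfrac12q}{\mathrm dB},\qquad
\mathrm d\tr P=(\tr P-\|P\|_F^2)\dd s+\ip q{\mathrm dB}.
\]
\end{lemma}
So the two parts of $b=g-q$ are the diffusion coefficients of $H+\frac12\tr P$ and of $\tr P$. We must show that these processes have finite quadratic variation on an infinite time interval. The argument needs only a volume condition, which we isolate for later use.
\begin{definition}
Let $d\ge1$ be an integer and $\Lambda\ge d\log(32d)$. A distribution with support $M$ of diameter at most $1$ is \emph{$(d,\Lambda)$-regular} if
\[
\mu(B(x,r))\ge e^{-\Lambda}r^d\quad(x\in M,\ r\le1),\qquad \mu(B(y,r))\le e^\Lambda r^d\quad(y\in\R^D,\ r>0).
\]
We write $\Lambda_s=\Lambda+d\max(s,0)$.
\end{definition}
\begin{lemma}\label{lem:moments}
Let $\mu$ be $(d,\Lambda)$-regular, and let $X'$ be a fresh draw from $\pi=\pi_{s,U_s}$. For all $s$ and $p\ge1$,
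\[
\|H_s\|_p+\|\tr P_s\|_p+\big\|\sigma^{-2}|X-X'|^2\big\|_p\lesssim\Lambda_s+p .
\]
Moreover, for every $y\in\R^D$,
\begin{equation}\label{eq:gibbs}
H_s+\frac{\E_\pi|x-y|^2}{32\sigma^2}\ge\frac{sd}2-2\Lambda .
\end{equation}
\end{lemma}
Let $\chi_1\ge\dots\ge\chi_D$ be the eigenvalues of $P$. For $s\ge0$ define
\begin{gather*}
S=\sum_{i\le d}(\chi_i-1)^2+\sum_{i>d}\chi_i^2,\qquad \beta^2=\sum_{i>d}\chi_i,\\
J=H+\tfrac12\tr P-\tfrac{sd}2+2\Lambda,\qquad V=J+\tr P+d .
\end{gather*}
Thus $S$ is the squared distance from $P$ to the projections of rank $d$, and $\beta^2$ is the normalized posterior variance away from the best $d$-plane. Taking $y=m$ in \eqref{eq:gibbs} shows that $J\ge0$. By Lemma~\ref{lem:moments}, $\|V_s\|_p\lesssim\Lambda_s+p$.

\begin{proposition}\label{prop:criterion}
If $\mu$ is $(d,\Lambda)$-regular, then for every $\Theta\ge\Lambda$,
\[
\cB(\mu)\lesssim\Theta^2+\Theta\int_0^\infty\E\beta_s^2\dd s+\int_0^\infty\E[V_s^3;\,V_s>\Theta]\dd s .
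\]
\end{proposition}
\begin{proof}
Assume that the right side is finite. Put $A=\tr P-d$. Since $\|P\|_F^2-2\tr P+d=S-2\beta^2$, Lemma~\ref{lem:ito} gives
\[
\mathrm dJ=(\beta^2-\tfrac12S)\dd s+\ip g{\mathrm dB},\qquad
\mathrm dA=(2\beta^2-S-A)\dd s+\ip q{\mathrm dB}.
\]
All these processes have locally bounded moments of every order, so the stochastic integrals below have mean zero. Fix $t>0$. Taking expectations in the first equation and using $J_t\ge0$,
\begin{equation}\label{eq:S}
\E\int_0^tS\dd s\le2\E J_0+2\E\int_0^t\beta^2\dd s .
\end{equation}
It\^o's formula for $J^2$, again with $J\ge0$, gives
\begin{equation}\label{eq:g}
\E\int_0^t|g|^2\dd s\le\E J_t^2+\E\int_0^tJS\dd s .
\end{equation}
The drift of $A^2$ is $|q|^2-2(A^2-2A\beta^2+AS)$. By Cauchy--Schwarz,
\[
A^2-2A\beta^2\le(A-\beta^2)^2=\Big(\sum_{i\le d}(\chi_i-1)\Big)^2\le d\cdot S .
\]
Since $A+d=\tr P$, we obtain
\begin{equation}\label{eq:q}
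\E\int_0^t|q|^2\dd s\le\E A_t^2+2\E\int_0^t(\tr P)S\dd s .
\end{equation}
Now $J$, $|A|$ and $\tr P$ are at most $V$, and $S\le d+(\tr P)^2\le V^2$. Hence $VS\le\Theta S+V^3\mathbf 1\{V>\Theta\}$. Combining \eqref{eq:S}--\eqref{eq:q} with $\E J_0\lesssim\Lambda$ yields
\[
\int_0^ta\dd s\lesssim\E V_t^2+\Theta\Lambda+\Theta\int_0^\infty\E\beta^2\dd s+\int_0^\infty\E[V^3;V>\Theta]\dd s .
\]
The last integral is finite, so $\liminf_{t\to\infty}\E V_t^2\le\Theta^2$. This bounds $\int_0^\infty a$.

For negative levels, derive \eqref{eq:g} and \eqref{eq:q} on $[-t,0]$ with $d$ replaced by $0$ and $J=H+\frac12\tr P\ge0$. There $\tr P\le e^s$ and $S=\|P\|_F^2\le e^{2s}$. Lemma~\ref{lem:moments} then gives $\int_{-\infty}^0a\lesssim\Lambda^2$.
\end{proof}

It remains to show that $V$ is bounded whenever the support looks flat. Given $X$ and $s$, write $U_s=X+\sigma Z$ and $v=v(x)=(x-X)/\sigma$. Then
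\[
\pi(\mathrm dx)\propto e^{\varphi(x)}\mu(\mathrm dx),\qquad \varphi(x)=\ip Zv-\tfrac12|v|^2 .
\]
For a $d$-dimensional subspace $T$, the subscripts $T$ and $N$ denote components along $T$ and $T^\perp$. By the variational characterization of eigenvalues,
\begin{equation}\label{eq:beta}
\beta^2\le\E_\pi|v_N|^2 .
\end{equation}
\begin{lemma}\label{lem:flat}
Let $\mu$ be $(d,\Lambda)$-regular and $s\ge0$. Then $V_s\lesssim\Lambda+|Z|^2$. The stronger bound $V_s\lesssim\Lambda$ holds whenever there are $T$ and $R\ge4|Z_T|+4$ such that
\begin{itemize}
\item[(i)] $|\ip Z{v_N}|\le1$ for all $x\in M$ with $|v|\le R$;
\item[(ii)] $\ip Zv\le|v|^2/4$ for all $x\in M$ with $|v|>R$;
\item[(iii)] $|v(x_0)-Z_T|\le1$ for some $x_0\in M$.
\end{itemize}
\end{lemma}
\begin{lemma}\label{lem:manifold}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\mu$ is $(d,\Lambda)$-regular with $\Lambda\asymp d(C+\log d)$. Let $s\ge0$, $T=T_XM$ and $R=c_1\sqrt{\Lambda_s}$, where $c_1$ is a large absolute constant. The event
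\[
\mathcal G_s=\Big\{|Z_T|\le\frac R4-1,\quad \sup_{|v|\le R}|\ip Z{v_N}|\le\frac{\sigma R^3}\tau,\quad \sup_{|v|>R}\frac{|\ip Zv|}{|v|}\le\frac R4\Big\},
\]
with suprema over $x\in M$, has probability at least $1-e^{-20\Lambda_s}$. If $\sigma R^3\le\tau/8$, it implies (i)--(iii).
\end{lemma}

We can now finish. Let $s_*$ be a large absolute multiple of $C+\log\Lambda$, so that $\sigma R^3\le\tau/8$ for all $s\ge s_*$. Note that $s_*\le\Lambda_{s_*}\lesssim\Lambda$. Let $\Theta$ be a large absolute multiple of $\Lambda$.

\emph{Flatness.} By Lemmas~\ref{lem:ito} and~\ref{lem:moments},
$\int_0^{s_*}\E\beta^2\le\int_0^{s_*}\E\tr P\le2\E H_{s_*}\lesssim\Lambda$.
The reach bound (G1) of Appendix~\ref{app:geometry} gives $|v_N|\le\sigma|v|^2/(2\tau)$. So \eqref{eq:beta} and Lemma~\ref{lem:moments} give $\E\beta_s^2\lesssim e^{2C-s}\Lambda_s^2$, whose integral over $s\ge s_*$ is $O(1)$.

\emph{Large values of $V$.} For $0\le s\le s_*$, take $p=\Lambda\ge3$. Then $\|V_s\|_p\le\Theta/e$, so
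\[
\E[V_s^3;V_s>\Theta]\le\Theta^{3-p}\E V_s^p\le\Theta^3e^{-\Lambda}.
\]
For $s\ge s_*$, Lemmas~\ref{lem:flat} and~\ref{lem:manifold} give $V_s\le\Theta$ on $\mathcal G_s$. By Cauchy--Schwarz, $\E[V_s^3;V_s>\Theta]\lesssim\Lambda_s^3e^{-10\Lambda_s}$. Both ranges contribute $O(1)$.

Proposition~\ref{prop:criterion} now gives $\cB(\mu)\lesssim\Lambda^2$, which proves Theorem~\ref{thm:main}. \qed

\begin{remark}
The density is never differentiated. It may oscillate at arbitrarily small scales, so $a(s)$ need not decay at any prescribed rate. Inequality \eqref{eq:S} says that all these oscillations draw on one finite budget. The function $H-\frac12\tr P$, whose diffusion coefficient is $b$, is the integrand in the Perelman-type entropy of \citet{ni} for the heat equation.
\end{remark}

\section{Conclusion \& Future Work}\label{sec:conclusion}
On a manifold, the discretization error of DDPM stays bounded as the noise is removed completely, and the sampler approximates the singular data distribution in KL. The reason is flatness at small scales, which covering numbers do not detect. For Lipschitz densities, resolution $\delta$ costs $\log_2\log(1/\delta)$ additional steps, and this is optimal.

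Two questions remain. We do not know the optimal dependence on $d$ among all samplers whose step count depends on $\delta$ only through this additive term. We also have not proved a converse to Theorem~\ref{thm:rect}. It is natural to ask whether finite bending energy implies rectifiability.

\appendix

\section{Elements of Manifold Geometry}\label{app:geometry}
The reach of $M$ is the supremum of the radii within which every point has a unique nearest point on $M$. Suppose that it is at least $\tau$. Let $x,y\in M$ and $T=T_yM$. We use three standard facts.
\begin{itemize}
\item[(G1)] $|(x-y)_N|\le|x-y|^2/(2\tau)$ \citep{federer}.
\item[(G2)] The map $x\mapsto(x-y)_T$ is injective on $M\cap B(y,\tau/4)$, and its image contains the centered ball of radius $\tau/8$ in $T$ (\citealp{al}; see also \citealp[Appendix~A]{pad}).
\item[(G3)] The largest principal angle $\vartheta$ between $T_xM$ and $T$ satisfies $\sin(\vartheta/2)\le|x-y|/(2\tau)$ \citep{blw}.
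\end{itemize}
On $M\cap B(y,\tau/4)$, (G1) gives $|x-y|\le\frac87|(x-y)_T|$. By (G3), the Jacobian of the map in (G2) lies between $(1-|x-y|^2/(2\tau^2))^d$ and $1$. If $\omega_d$ is the volume of the unit $d$-ball, it follows that
\begin{equation}\label{eq:vol}
2^{-d}\omega_dr^d\le\mathrm{Vol}(M\cap B(y,r))\le2^d\omega_dr^d\qquad(r\le\tau/4).
\end{equation}

\section{Proofs of Proposition~\ref{prop:flow} and of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The chains \eqref{eq:ddpm} and \eqref{eq:ref} have Gaussian transitions with covariance $\theta_k(1-\theta_k)\sigma_k^2\Id$. Their means differ by $\cR_k+(1-\theta_k)(m_{s_k}-\hat m_{s_k})$. Since $(1-\theta_k)/(\theta_k\sigma_k^2)=\Delta_k$ and $\tilde U_k\sim\mu_{s_k}$, the chain rule for KL gives the bound on $\KL(\mathbf P\|\mathbf Q)$.

The velocity in \eqref{eq:flow} is $z=\E[Z\mid U_s]$, so $\E|z|\le\sqrt D$. Hence
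\[
\E|\Phi_k(\tilde U_k)-\tilde U_k|\le\sqrt D(1-\theta_k)\sigma_k\le2\sqrt D(\sigma_k-\sigma_{k+1}),
\]
which is summable. The noise terms in \eqref{eq:ref} are independent and their variances are summable. So for $K=\infty$ the chain converges almost surely, and the limit has law $\lim_k\mu_{s_k}=\mu$. By convexity, $\KL(\mu_{s_0}\|\cN(0,\sigma_0^2\Id))\le\lambda_0\E|X|^2/2$. Data processing gives \eqref{eq:kl}.

To bound $\epsilon_k$, differentiate under the integral defining $m$. This gives $\nabla_um=P$ and
\[
\partial_\sigma m=\Cov_\pi(\zeta,|z-\zeta|^2)=q-2g .
\]
So along \eqref{eq:flow} we have $\mathrm dm/\mathrm d\sigma=q-2g+Pz=-b$, and therefore $\mathrm d^2u/\mathrm d\sigma^2=b/\sigma$. Drop the index $k$, and let $b(r)$ be the value of $b$ on the trajectory at noise level $r$. The point $\theta u+(1-\theta)m$ is the first-order Taylor approximation of the trajectory at level $\theta\sigma$. Thus
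\[
\cR=\int_{\theta\sigma}^\sigma\frac{r-\theta\sigma}r\,b(r)\dd r .
\]
The flow preserves the marginals, so $\E|b(r)|^2=a(-2\log r)$. Also $(r-\theta\sigma)/r\le1-\theta$. Minkowski's inequality gives $\E|\cR|^2\le(1-\theta)^4\sigma^2\sup_{s\ge s_k}a(s)$, and hence the first bound on $\epsilon_k$. Cauchy--Schwarz gives
\[
\E|\cR|^2\le\int_{\theta\sigma}^\sigma\frac{(r-\theta\sigma)^2}r\dd r\int_{\theta\sigma}^\sigma\frac{\E|b(r)|^2}r\dd r\le\frac{(1-\theta)^3\sigma^2}4\int_{s_k}^{s_k+2h_k}a\dd s .
\]
So $\epsilon_k\le\sinh^2(h_k/2)\int_{s_k}^{s_k+2h_k}a$, and $\sinh^2(h/2)\le h^2/3$ for $h\le1$. A level $s$ lies in $[s_k,s_k+2h_k]$ only if $s_k\in[s-2\kappa,s]$. These indices satisfy $\sum h_k^2\le\kappa\sum h_k\le3\kappa^2$. Summing over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
The density $F=\mathrm d\pi/\mathrm d\mu$ is proportional to $\exp(\ip{\lambda U_s}x-\lambda|x|^2/2)$. It satisfies the filtering equation $\mathrm dF=F\ip{x-m}{\mathrm d\tilde W_\lambda}$, where $\tilde W$ is the innovation Brownian motion. In the time $s$ this reads $\mathrm dF=F\ip\zeta{\mathrm dB}$. It\^o's formula for $\int F\log F\dd\mu$ gives
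\[
\mathrm dH=\tfrac12\tr P\dd s+\ip{\Cov_\pi(\zeta,\log F)}{\mathrm dB}.
\]
Up to a term that does not depend on $x$, $\log F=\ip z\zeta-|\zeta|^2/2$. So the covariance is $g-q/2$.

Next, $\mathrm dm=\sigma P\dd B$ and $\mathrm d\E_\pi|x|^2=\ip{\sigma^2q+2\sigma Pm}{\mathrm dB}$. Therefore
\[
\mathrm d(\E_\pi|x|^2-|m|^2)=\sigma^2\big(\ip q{\mathrm dB}-\|P\|_F^2\dd s\big).
\]
The second formula follows because $\tr P=e^s(\E_\pi|x|^2-|m|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\iota$ and $\iota'$ be the values of $\log(\mathrm d\pi/\mathrm d\mu)$ at $X$ and $X'$. They have the same law, and $\iota=-\log\int e^\varphi\dd\mu$. Restrict this integral to $B(X,\sigma)$ and apply Jensen's inequality. We get $\iota\le\Lambda_s+\frac12-\ip Z{\bar v}$, where $\bar v$ depends only on $X$ and $|\bar v|\le1$. So $\|\iota_+\|_p\lesssim\Lambda_s+p$.

Let $\phi$ be the density of $\cN(0,\sigma^2\Id)$. The law of $(X,X',U_s)$ is $\mu(\mathrm dx)\mu(\mathrm dx')\phi(u-x)\phi(u-x')\dd u/\mu_s(u)$. Since $\int\sqrt{\phi(u-x)\phi(u-x')}\dd u=e^{-|x-x'|^2/(8\sigma^2)}$,
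\[
\E\exp\Big(\frac{|X-X'|^2}{8\sigma^2}-\frac{\iota+\iota'}2\Big)=1 .
\]
The exponent therefore exceeds $t$ with probability at most $e^{-t}$. This bounds the moments of $|X-X'|^2/\sigma^2$. The other two bounds follow from $0\le H_s=\E[\iota\mid U_s]$ and $\tr P_s=\frac12\E[\sigma^{-2}|X-X'|^2\mid U_s]$.

By the Gibbs variational principle, the left side of \eqref{eq:gibbs} is at least $-\log\int e^{-|x-y|^2/(32\sigma^2)}\mu(\mathrm dx)$. This integral equals
\[
\int_0^\infty e^{-t}\mu\big(B(y,\sigma\sqrt{32t})\big)\dd t\le e^\Lambda\sigma^d(32d)^{d/2}\le e^{2\Lambda}\sigma^d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Suppose that, for some $x_0\in M$ and numbers $\varphi_0$ and $h\ge0$,
\begin{equation}\label{eq:envelope}
\varphi(x)\le\varphi_0+h-\frac{|x-x_0|^2}{16\sigma^2}\ \text{ on }M,\qquad \varphi\ge\varphi_0-h\ \text{ on }M\cap B(x_0,\sigma).
\end{equation}
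Then $\int e^\varphi\dd\mu\ge e^{\varphi_0-h-\Lambda}\sigma^d$. With $I=\E_\pi|x-x_0|^2/\sigma^2\ge\tr P$, it follows that $H+I/16\le sd/2+\Lambda+2h$. Subtracting \eqref{eq:gibbs} with $y=x_0$ gives $I\le32(3\Lambda+2h)$. Hence $V\lesssim\Lambda+h$.

Since $\varphi\le|Z|^2-|v|^2/4$, condition \eqref{eq:envelope} always holds with $x_0=X$, $\varphi_0=0$ and $h=|Z|^2+1$. This is the first claim.

Under (i)--(iii), take $\varphi_0=|Z_T|^2/2$, $h=3$ and $v_0=v(x_0)$. For $|v|\le R$,
\[
\varphi=\varphi_0-\tfrac12|v-Z_T|^2+\ip Z{v_N}\le\varphi_0+\tfrac32-\tfrac14|v-v_0|^2 .
\]
If $|v-v_0|\le1$, then $|v-Z_T|\le2$ and $|v|\le R$, so the same identity gives $\varphi\ge\varphi_0-3$. For $|v|>R$ we have $|v-v_0|\le2|v|$, so $\varphi\le-|v|^2/4\le-|v-v_0|^2/16$. Thus \eqref{eq:envelope} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:manifold}]
For centers in $M$ and radii up to $\tau/4$, regularity follows from \eqref{eq:vol}, the bounds on $f$, and $d^{-d/2}\le\omega_d\le2^d$. For larger radii use monotonicity and $\mu\le1$, at the cost of a factor $(4/\tau)^d$. Any ball that meets $M$ lies in a ball of twice the radius centered on $M$.

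By the lower volume bound, an $r$-separated subset of $M$ has at most $e^\Lambda(3/r)^d$ points for $r\le1$. Let $\psi$ be an $L$-Lipschitz map from a subset of $M$ into $B(0,r)\subset\R^D$. Dudley's entropy bound and Gaussian concentration give, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:dudley}
\sup_x|\ip Z{\psi(x)}|\lesssim r\sqrt{\Lambda+d\log_+(L/r)+t}.
\end{equation}
Condition on $X$ and take $t=21\Lambda_s$. First apply \eqref{eq:dudley} to $\psi=v_N$ on $\{|v|\le R\}$, with $L=1/\sigma$ and $r=\sigma R^2/\tau$, as (G1) allows. Then apply it to $\psi=v/|v|$ on $\{|v|>R\}$, with $L=1/\sigma$ and $r=1$. In both cases $L/r\le e^s$. Also $|Z_T|\lesssim\sqrt{d+t}$ with probability at least $1-e^{-t}$. A union bound gives the estimate for $\mathcal G_s$ when $c_1$ is large.

If $\sigma R^3\le\tau/8$, then (i) and (ii) are immediate on $\mathcal G_s$. By (G2) there is $x_0\in M$ with $v(x_0)_T=Z_T$ and $|v(x_0)|\le\frac87|Z_T|\le R$. By (G1), $|v(x_0)-Z_T|\le\sigma R^2/\tau\le1$, which is (iii).
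\end{proof}

\section{Rectifiable Distributions}

\subsection{Lipschitz Graphs}
\begin{lemma}\label{lem:graph}
Let $F:\R^d\to\R^{D-d}$ be Lipschitz and $\Gamma(y)=(y,F(y))$. Let $\rho$ be the image under $\Gamma$ of a distribution on a ball $\Omega\subset\R^d$ whose density lies between two positive constants. Then $\cB(\rho)<\infty$.
\end{lemma}
\begin{proof}
For $d=0$ we have $b=0$, so let $d\ge1$. Constants in this proof may depend on $\rho$ and $D$. After a dilation, $\rho$ is $(d,\Lambda)$-regular for some $\Lambda$. After a cutoff outside $\Omega$, $F$ has compact support. We check that both integrals in Proposition~\ref{prop:criterion} are finite.

Write $X=\Gamma(y)$. Let $G=(\nabla F*\cN(0,\sigma^2\Id))(y)$ and let $T$ be the graph of $G$. Define
\[
E(\xi)=\sigma^{-1}|F(y+\sigma\xi)-F(y)-\sigma G\xi|,\qquad \gamma_s^2=\int_{\R^d}\frac{E(\xi)^2}{(1+|\xi|)^{d+5}}\dd\xi .
\]
For $x=\Gamma(y+\sigma\xi)$ we have $|\xi|\le|v|$ and $|v_N|\le E(\xi)$. We first show that
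\begin{equation}\label{eq:dorr}
\int_0^\infty\E\gamma_s^2\dd s<\infty,
\end{equation}
which is an elementary case of a theorem of \citet{dorronsoro}. As a function of $y$, the expression inside the absolute value is obtained from $F$ by the Fourier multiplier
\[
e^{i\sigma w\cdot\xi}-1-i\sigma(w\cdot\xi)e^{-\sigma^2|w|^2/2}=O\big((1+|\xi|)^2\min(\sigma^2|w|^2,1)\big).
\]
Since $\int_0^\infty\min(\sigma^4|w|^4,1)\sigma^{-3}\dd\sigma=|w|^2$, Plancherel's theorem gives $\iint E(\xi)^2\dd y\dd s\lesssim(1+|\xi|)^4\|\nabla F\|_{L^2}^2$. The density of $y$ is bounded, so \eqref{eq:dorr} follows.

Put $R=4|Z|+4$, which is independent of $y$ and has moments of every order. Condition (ii) of Lemma~\ref{lem:flat} always holds. Conditions (i) and (iii) hold if $\dist(y,\partial\Omega)\ge\sigma R$ and $E\le1/R$ on $\{|\xi|\le R\}$. For (iii), write $Z_T=(\xi_0,G\xi_0)$ and take $x_0=\Gamma(y+\sigma\xi_0)$. The function $E$ is Lipschitz, uniformly in $y$ and $\sigma$. So if it exceeds $1/R$ somewhere on that ball, then $\gamma_s^2\gtrsim R^{-2d-7}$. By both parts of Lemma~\ref{lem:flat}, for a large constant $\Theta$,
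\[
\E[V_s^3;V_s>\Theta]\lesssim\E\Big[R^6\big(R^{2d+7}\gamma_s^2+\mathbf 1\{\dist(y,\partial\Omega)<\sigma R\}\big)\Big]\lesssim\E\gamma_s^2+\sigma .
\]

To bound $\beta^2$, let $x_*$ be a point of the support nearest to $U_s$. It maximizes $\varphi$, and $|U_s-x_*|\le\sigma|Z|$. Hence $\varphi\ge\varphi(x_*)-\frac12$ on $B(x_*,\sigma/R)$. Since $\varphi(x_*)\ge\varphi(X)=0$,
\[
\frac{\mathrm d\pi}{\mathrm d\rho}\lesssim(R/\sigma)^d\min(1,e^\varphi).
\]
For $|\xi|>R$ we have $\varphi\le-|\xi|^2/4$. So the posterior density of $\xi$ is $O(R^{2d+5}(1+|\xi|)^{-d-5})$. Now \eqref{eq:beta} gives $\E\beta_s^2\lesssim\E\gamma_s^2$, and \eqref{eq:dorr} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rect}}
We treat the denoiser of $\mu$ as an approximate denoiser for a graph measure. Superscripts indicate the prior of a denoiser, and $\E_\nu$ is the expectation under $\nu_s$ at the level in question. We use the mismatched estimation inequality \citep{verdu}: for compactly supported $\nu$ and $\nu'$,
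\begin{equation}\label{eq:verdu}
\int_0^\infty\E_\nu|m^\nu-m^{\nu'}|^2\dd\lambda\le2\KL(\nu\|\nu').
\end{equation}
It also follows from Girsanov's theorem for $\lambda X+W_\lambda$ and data processing.

\emph{Step 1: reduction to one graph.} Splitting densities into level sets, write $\mu=\sum_iw_i\mu^{(i)}$ with $w_i>0$. Here each $\mu^{(i)}$ is, up to a rotation, the image under a graph map $\Gamma$ of a bounded density on a ball $\Omega$. This density may vanish on an arbitrary set.

Fix $\bar s>0$ and let $n$ be the first index with $s_n\ge\bar s$. As the support is bounded, $a(s)=O(\lambda^2+\lambda^3)$ with a constant depending on $\mu$. So $\int_{-\infty}^{\bar s+2}a<\infty$, and Proposition~\ref{prop:flow} shows that $\max_{k\le n}\TV(\mu_{s_k},\hat U_k)\to0$ as $\kappa\to0$, uniformly in $\omega$. We may therefore start the sampler at index $n$ from $\mu_{s_n}=\sum_iw_i\mu^{(i)}_{s_n}$.

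Let $t_i$ be the supremum, over $n\le k\le\infty$, of the total variation between $\mu^{(i)}_{s_k}$ and the $k$th iterate of the sampler with denoiser $m^\mu$ started from $\mu^{(i)}_{s_n}$. The index $k=\infty$ refers to $\mu^{(i)}$ and the output. By convexity and dominated convergence, it suffices to prove that for each $i$,
\begin{equation}\label{eq:goal}
\lim_{\bar s\to\infty}\limsup_{\kappa\to0}\E_\omega t_i=0 .
\end{equation}

Write $\mu'=\mu^{(i)}$, and let $\nu$ be the image of the uniform distribution on $\Omega$. Fix $\eta\in(0,1/2)$ and put $\rho=(1-\eta)\mu'+\eta\nu$. By Lemma~\ref{lem:graph}, $\rho$ and $\nu$ have finite bending energy. The ratios $\mathrm d\rho/\mathrm d\nu$, $\mathrm d\mu'/\mathrm d\rho$ and $\mathrm d\mu'/\mathrm d\mu$ are bounded. Below, constants may depend on $\mu$, $i$ and $\eta$. Define
\[
\mathcal D=\sum_{k\ge n}\Delta_k\Big(\E_\rho|m^\rho_{s_k}-m^\nu_{s_k}|^2+\E_{\mu'}|m^\rho_{s_k}-m^\mu_{s_k}|^2\Big).
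\]
For small $\kappa$, averaging over $\omega$ turns this sum into $(e^\kappa-1)/\kappa$ times the corresponding integral over $\lambda\ge e^{\bar s}$. The integral over all $\lambda$ is finite, by \eqref{eq:verdu} and the triangle inequality through $m^{\mu'}$. Hence $\limsup_{\kappa\to0}\E_\omega\mathcal D\to0$ as $\bar s\to\infty$.

\emph{Step 2: a maximal inequality.} Let $\mathbf P^\rho$ and $\mathbf P^\nu$ be the laws of the reference chains of $\rho$ and $\nu$ from index $n$ on. Call $u$ \emph{bad at index $k$} if $\rho_{s_k}(u)\le2\eta\nu_{s_k}(u)$. We claim that
\begin{equation}\label{eq:maximal}
\mathbf P^\rho(\tilde U_k\text{ is bad for some }k\ge n)\le8\eta+O(\kappa^2+\mathcal D).
\end{equation}
Let $L_k$ be the likelihood ratio of $\mathbf P^\rho$ to $\mathbf P^\nu$ on the indices $n,\dots,k$. Under $\mathbf P^\rho$,
\[
\log(L_k/L_n)=\sum_{n\le j<k}\big(\ip{y_j}{Z_j}+\tfrac12|y_j|^2\big),
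\]
where $y_j$ is the difference $\cR^\rho_j-\cR^\nu_j+(1-\theta_j)(m^\rho_{s_j}-m^\nu_{s_j})$ of the transition means at $\tilde U_j$, divided by the standard deviation. Proposition~\ref{prop:flow} and the bound on $\mathrm d\rho/\mathrm d\nu$ give $\E\sum_j|y_j|^2\lesssim\kappa^2+\mathcal D$. By the inequalities of Doob and Markov, $L_n/2\le L_k\le2L_n$ for all $k$, except with probability $O(\kappa^2+\mathcal D)$.

Fix a finite horizon $K$. Let $\mathcal E_k$ be the event that $k$ is the last bad index in $[n,K]$. It depends only on $\tilde U_k,\dots,\tilde U_K$. By the Markov property,
\[
\mathbf E^\nu[L_k\mid\tilde U_k,\dots,\tilde U_K]=\mathbf E^\nu[L_k\mid\tilde U_k]=\rho_{s_k}(\tilde U_k)/\nu_{s_k}(\tilde U_k).
\]
Therefore
\[
\mathbf P^\rho(\mathcal E_k,\ L_K\le4L_k)\le4\,\mathbf E^\nu[L_k;\mathcal E_k]\le8\eta\,\mathbf P^\nu(\mathcal E_k).
\]
The events $\mathcal E_k$ are disjoint. Summing over $k$ and letting $K\to\infty$ proves \eqref{eq:maximal}.

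\emph{Step 3: comparison of the samplers.} Let $\hat m_{s_k}$ equal $m^\rho_{s_k}$ at bad points and $m^\mu_{s_k}$ elsewhere. At points that are not bad, $\rho_{s_k}\le2\mu'_{s_k}$. So, as an estimate of $m^\rho$, this hybrid has $\varepsilon_{score}^2\le2\mathcal D$. By Proposition~\ref{prop:flow} and Pinsker's inequality, the hybrid sampler started from $\rho_{s_n}$ has a path law within $O(\sqrt{\kappa^2+\mathcal D})$ of $\mathbf P^\rho$ in total variation. It agrees with the sampler that uses $m^\mu$ until it meets a bad point.

Replacing $\rho$ by $\mu'$ costs $\eta$ in the initial law and $\eta$ in the target. With \eqref{eq:maximal} and $t_i\le1$, we get $t_i\le10\eta+O(\sqrt{\kappa^2+\mathcal D})$. So the upper limit in \eqref{eq:goal} is at most $10\eta$, and $\eta$ is arbitrary. \qed

\section{Proof of Theorem~\ref{thm:collapse}}
Write $r_j=\exp(-10^j)$ and $p_j=1/(j\log j)$, so that $r_{j+1}=r_j^{10}$. The data takes the branch $\xi_j=1$ infinitely often, since $\sum p_j=\infty$. We show that the sampler takes it with probability $O(p_j/\sqrt{\log j})$, which is summable. Constants may depend on the schedule, and $j$ is always large.

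Let $\mathcal A_j$ be the set of possible sums $\sum_{3\le i\le j}\xi_ir_i$. Its points are at least $r_j$ apart. The support of $\mu$ is covered by the \emph{clusters} $[c,c+2r_{j+1}]$, $c\in\mathcal A_j$. There are at most $2^j$ of them, and each has mass at least $e^{-j^2}$. So the covering dimension is zero. The digits are determined by the sum and $\prod_j(1-p_j)=0$, so there are no atoms.

Write $m_k=m_{s_k}(\hat U_k)\in[0,1]$. Multiplying \eqref{eq:ddpm} by $\lambda_{k+1}$ shows that, for a Brownian motion $W$,
\begin{equation}\label{eq:sum}
\lambda_k\hat U_k=\sum_{i<k}\Delta_im_i+W_{\lambda_k}.
\end{equation}

\emph{Step 1: the sampler commits to a cluster.} The cell of $c\in\mathcal A_j$ is the interval of points for which $c$ is the nearest element of $\mathcal A_j$. Let $u$ lie in this cell at distance at least $w_j=r_j^{5/2}$ from its boundary. If $x'$ is in the cluster of $c$ and $x$ is in another cluster, then
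\[
(u-x)^2-(u-x')^2=(x-x')(x+x'-2u)\ge r_jw_j/2 .
\]
Let $n_j$ be the first index with $\lambda_{n_j}\ge r_j^{-4}$, so that $\lambda_{n_j}\le er_j^{-4}$. For $k\ge n_j$, the posterior at $(s_k,u)$ gives the other clusters a total mass of at most $\exp(j^2-\lambda_k^{1/8}/4)\le\lambda_k^{-2}$.

Let $\mathcal L_j$ be the event that $\hat U_{n_j}$ is at distance at least $w_j$ from all cell boundaries, that $|W_{\lambda_{n_j}}|\le\lambda_{n_j}$, and that every later noise term in \eqref{eq:ddpm} has size at most $r_j^{3/2}$. The density of $\hat U_{n_j}$ is $O(r_j^{-2})$, because of the noise in the preceding step. With Chebyshev's inequality, this gives $\PP(\mathcal L_j^c)\lesssim2^jr_j^{1/2}$, which is summable.

On $\mathcal L_j$, let $c_j\in\mathcal A_j$ be the point whose cell contains $\hat U_{n_j}$. Suppose that $k\ge n_j$ and $\hat U_k$ lies at least $w_j$ inside that cell. Then $|m_k-c_j|\le2r_{j+1}+\lambda_k^{-2}$. The point $\theta_k\hat U_k+(1-\theta_k)c_j$ lies at least $(1-\theta_k)r_j/2$ inside the cell, and $\hat U_{k+1}$ differs from it by $O(r_j^{3/2})$. So $\hat U_{k+1}$ also lies at least $w_j$ inside. By induction, for all $k\ge n_j$ the cluster of $c_j$ has posterior mass at least $1-\lambda_k^{-2}$. The same recursion gives $|\hat U_k|\le3$.

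\emph{Step 2: the log-odds of the next digit.} Work on $\mathcal L_{j-1}$. Put $c=c_{j-1}$, $n=n_{j-1}$ and
\[
\ell=\log\frac{1-p_j}{p_j},\qquad t_k=r_j^2\lambda_k,\qquad B_t=r_jW_{t/r_j^2},\qquad O_k^0=-\ell+B_{t_k}-\frac{t_k}2 .
\]
Here $B$ is a standard Brownian motion. The cluster of $c$ splits into the level-$j$ clusters of $c$ and $c+r_j$. For $n\le k\le n_j$, let $O_k$ be the posterior log-odds of the second against the first. Let $\varpi_k\le e^{O_k}$ be the posterior mass of the second.

The log-likelihood varies by $O(\lambda_kr_{j+1})=O(r_j^6)$ on each of these two clusters. Hence
\[
O_k=-\ell+r_j\lambda_k(\hat U_k-c)-t_k/2+o(1),\qquad m_k-c=r_j\varpi_k+O(r_{j+1}+\lambda_k^{-2}).
\]
Insert \eqref{eq:sum} into the first formula. The indices $i<n$ and the initial term contribute $O(r_j\lambda_n)=O(r_{j-1}^6)$. So, uniformly in $n\le k\le n_j$,
\begin{equation}\label{eq:odds}
O_k=O_k^0+\sum_{n\le i<k}(t_{i+1}-t_i)\varpi_i+o(1).
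\end{equation}

Let $k_*$ be the first $k\ge0$ with $O_k^0>-2\log(\ell+t_k)$, or $\infty$ if there is none. Let $\mathcal E_j$ be the event that
\[
\sup_kO_k^0>-4,\qquad\text{or}\qquad B_{t_k}-B_{t_{k_*}}>\tfrac14(t_k-t_{k_*})\ \text{ for some }k>k_* .
\]
We claim that outside $\mathcal E_j$ we have $O_k\le-3$ for $n\le k\le n_j$. For $k\le k_*$, induction in \eqref{eq:odds} gives $O_k\le O_k^0+1\le-3$, because the sum is at most
\[
e\sum_i\frac{t_{i+1}-t_i}{(\ell+t_i)^2}=O(1/\ell).
\]
For $k>k_*$, the induction hypothesis gives $\varpi_i\le1/4$ for $n\le i<k$. So
\[
O_k\le O_{k_*}^0+B_{t_k}-B_{t_{k_*}}-\tfrac14(t_k-t_{k_*})+1\le-3 .
\]
This proves the claim. In particular $\varpi_{n_j}\le e^{-3}$. By Step~1, $c_j=c_{j-1}$ on $\mathcal L_{j-1}\cap\mathcal L_j\cap\mathcal E_j^c$.

\emph{Step 3: the probability of $\mathcal E_j$.} This event depends only on $B$. Suppose that $O_k^0>-2\log(\ell+t_k)$. If $t_k<\ell/10$, then $\sup_{t\le\ell/10}B_t>0.9\ell$, which has probability at most $e^{-4\ell}$. If $t_k>100\ell$, then $B_{t_k}>t_k/4$, which has probability at most $e^{-t_k/32}$. The $t_k$ grow geometrically. So all indices with $t_k\notin[\ell/10,100\ell]$ together contribute $O(e^{-3\ell})$, and only $O(1)$ indices remain.

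For a remaining index, let $N\sim\cN(-\ell+t_k/2,t_k)$. Exponential tilting gives
\[
\PP(O_k^0>-y)=e^{-\ell}\,\E[e^{-N};N>-y]\le\frac{e^{y-\ell}}{\sqrt{2\pi t_k}}.
\]
With $y=4$, the first alternative in $\mathcal E_j$ has probability $O(e^{-\ell}/\sqrt\ell)$. With $y=2\log(\ell+t_k)$, the probability that $k_*$ is one of the remaining indices is $O(\ell^2e^{-\ell})$. Given that, the Markov property bounds the probability of the second alternative by $\sum_{k>k_*}e^{-(t_k-t_{k_*})/32}=e^{-\Omega(\ell)}$. Altogether,
\[
\PP(\mathcal E_j)\lesssim\frac{e^{-\ell}}{\sqrt\ell}\lesssim\frac1{j(\log j)^{3/2}}.
\]

By the Borel--Cantelli lemma, $c_j$ is almost surely eventually equal to some $c$ in the countable set $\bigcup_j\mathcal A_j$. Step~1 gives $m_k\to c$, and then \eqref{eq:sum} gives $\hat U_k\to c$. As $\mu$ has no atoms, $\TV(\mu,\hat X)=1$. Total variation is lower semicontinuous under weak convergence, so also $\TV(\mu_{s_k},\hat U_k)\to1$. \qed

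\section{The Cost of Resolution}

\subsection{Proof of Theorem~\ref{thm:loglog}}
Use the notation of Lemma~\ref{lem:manifold}, and put $\eta=e^C\sigma^\alpha R^3$. There is $s_\alpha=O_\alpha(C+\log d)$ such that $\eta\le1/8$ for all $s\ge s_\alpha$. We first prove that
\begin{equation}\label{eq:decay}
a(s)\le A(1+s)^6e^{-\alpha s}\quad(s\ge s_\alpha),\qquad\text{where }0\le\log A\lesssim C+\log d .
\end{equation}

Let $v_1,v_2,v_3$ be the values of $v$ at three independent posterior draws. Since $\zeta=v-\E_\pi v$ and $z-\zeta=Z-v$,
\begin{equation}\label{eq:replicas}
b=\E_\pi[\zeta\ip\zeta{z-\zeta}]=\E_\pi\big[(v_1-v_2)\ip{v_1-v_3}{Z-v_1}\big].
\end{equation}
Work on $\mathcal G_s$, where (i)--(iii) hold because $\sigma R^3/\tau\le\eta$. The integrand in \eqref{eq:replicas} is $O((R+1/\sigma)^3)$. The proof of Lemma~\ref{lem:flat} gives $\int e^\varphi\dd\mu\ge e^{-3-\Lambda}\sigma^d$. Therefore
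\[
\pi(|v|>R)\le e^{3+\Lambda_s-R^2/4}\le e^{-20\Lambda_s}.
\]
So conditioning all three draws on $\{|v|\le R\}$ changes \eqref{eq:replicas} by $O(e^{-s})=O(\eta)$.

On that set, $|v_N|\le\eta$ and $|\ip Z{v_N}|\le\eta$. Replacing $v$ by $\xi=v_T$ and $Z$ by $Z_T$ thus changes the integrand by $O(R^2\eta)$. By (G2), $\xi$ is a coordinate on the set, and its range contains $\{|\xi|\le R/2\}$. In this coordinate:
\begin{itemize}
\item $\varphi=\frac12|Z_T|^2-\frac12|\xi-Z_T|^2+O(\eta)$;
\item $\log f$ varies by $O(e^C(\sigma R)^\alpha)=O(\eta)$;
\item the logarithm of the Jacobian varies by $O(d\sigma^2R^2/\tau^2)=O(\eta)$.
\end{itemize}
So the conditional law of $\xi$ has a density within a factor $e^{O(\eta)}$ of that of $\cN(Z_T,\Id_T)$ conditioned on the same range. The integrand is $O(R^3)$ there, so passing to this Gaussian costs $O(R^3\eta)$. Removing the conditioning costs $O(\eta)$, since $|Z_T|\le R/4$ and a standard Gaussian on $T$ has norm above $R/4$ with probability at most $e^{-20\Lambda_s}$. For the unconditioned Gaussian the expectation is zero, because the integrand is odd in $(\xi_i-Z_T)_{i\le3}$. Hence $|b|\lesssim R^3\eta$ on $\mathcal G_s$.

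In general, \eqref{eq:replicas} gives $|b|\lesssim\sigma^{-3}(1+\sup_{x\in M}|\ip Z{x-X}|)$. By \eqref{eq:dudley}, $\|b\|_4\lesssim\sigma^{-3}\sqrt\Lambda$. So $\E[|b|^2;\mathcal G_s^c]\lesssim\Lambda e^{3s-10\Lambda_s}\le e^{-s}$. Altogether $a(s)\lesssim\Lambda_s^6e^{2C-\alpha s}$, which proves \eqref{eq:decay}.

We now define the schedule. Put
\[
h(s)=\alpha s-7\log(1+s)-\log(A/\varepsilon^2).
\]
Choose $\bar s=O_\alpha(C+\log(d/\varepsilon))$ such that $\bar s\ge\max(s_\alpha,6/\alpha)$ and $h(s)\ge\alpha s/2$ for all $s\ge\bar s$. From $s_0=\log\varepsilon^2$ to $\bar s$, use the fewest equal steps of size at most $\varepsilon/(d(C+\log d))$. After that take $h_k=h(s_k)$. Stop at $\log(1/\delta)$, shortening the last step.

The first phase has $O_\alpha(d(C+\log(d/\varepsilon))^2/\varepsilon)$ steps. By Proposition~\ref{prop:flow} and Theorem~\ref{thm:main}, it contributes $O(\varepsilon^2)$ to $\sum_k\epsilon_k$. The right side of \eqref{eq:decay} decreases for $s\ge6/\alpha$. So in the second phase,
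\[
\epsilon_k\le e^{h(s_k)}A(1+s_k)^6e^{-\alpha s_k}=\frac{\varepsilon^2}{1+s_k}.
\]
Every full step multiplies $s_k$ by at least $1+\alpha/2$. These terms therefore sum to at most $\varepsilon^2(1+2/\alpha)/\bar s\le\varepsilon^2$. The KL bound follows from \eqref{eq:kl}.

For a full step, write $s_{k+1}=(1+\alpha)(1-\eta_k)s_k$, where
\[
\eta_k=\frac{7\log(1+s_k)+\log(A/\varepsilon^2)}{(1+\alpha)s_k}\le\frac14 .
\]
Geometric growth and $\log(A/\varepsilon^2)\le\bar s$ give $\sum_k\eta_k=O_\alpha(1)$. So after $i$ full steps the level is $\Omega_\alpha((1+\alpha)^i)$. The second phase thus has at most $\log\log(1/\delta)/\log(1+\alpha)+O_\alpha(1)$ steps.

Finally, let $\alpha=1$ and assume \eqref{eq:uniform}. The sum in Assumption~\ref{as:score} is at most $\varepsilon_0^2\sum_k\Delta_k\min(1,\lambda_k^{-2})$. In the first phase $\lambda_{k+1}\le e\lambda_k$, so this last sum is $O(1)$ by comparison with an integral. In the second phase $\Delta_k\lambda_k^{-2}\le e^{h(s_k)-s_k}\le(1+s_k)^{-7}$, which sums to at most $1$. \qed

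\subsection{Proof of Theorem~\ref{thm:lower}}
We build an oracle for which a query can do little more than double the number of known binary digits of the radius. As in \citet{xp}, it reveals nothing at points that are unlikely under the noisy data.

Let $r$ be uniform on $[1/4,1/2]$, and let $r^{(n)}$ be its truncation to $n$ binary digits. The denoiser of the circle of radius $r$ is
\[
m_s^r(u)=r\,\Psi(r|u|/\sigma^2)\,\frac u{|u|},
\]
where $\Psi(x)$ is the mean of $\cos\vartheta$ under the density proportional to $e^{x\cos\vartheta}$. We have $0\le\Psi\le1$, and $\Psi'(x)=\mathrm{Var}(\cos\vartheta)\le\E(1-\cos\vartheta)^2\lesssim\min(1,x^{-2})$. So $|\partial_rm_s^r(u)|\lesssim1$ everywhere.

Let $c_0\ge8$ be a large integer depending on $\varepsilon_0$. For a level $\sigma$, let $j$ be the least nonnegative integer with $2^{-j}\le\sigma$. Put $n=2j+c_0$ and
\[
\hat m_s(u)=m_s^{r^{(n)}}(u)\,\mathbf 1\big\{\big||u|-r^{(n)}\big|\le\sigma(j+c_0)\big\}.
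\]
At $u=U_s$, the indicator vanishes only if $|Z|>j+c_0-1$. This has probability $e^{-(j+c_0-1)^2/2}\le4^{-n}$. Hence
\[
\E|\hat m_s-m_s^r|^2\lesssim4^{-n}\le4^{-c_0}\min(\sigma,1)^4,
\]
and \eqref{eq:uniform} holds for every $r$.

Take a large integer $N_0\ge c_0$, and define $J_i=N_i+\lceil3\log_2N_i\rceil$ and $N_{i+1}=2J_i+c_0$. Since $N_i\ge2^iN_0$ and $N_{i+1}=2N_i(1+O_{\varepsilon_0}(N_i^{-1}\log N_i))$, we have $N_i=O_{\varepsilon_0}(2^i)$.

Consider a simulated run in which query number $i+1$ is answered by $\hat m$ if $j\le J_i$, and by $0$ otherwise. By induction, that query is a function of $r^{(N_i)}$ and the randomness of the algorithm. Given these, $r$ is uniform on an interval of length $2^{-N_i}$. The simulated answer differs from the true one only if $j>J_i$ and $||u|-r|\le2^{1-j}(j+c_0+1)$. This has conditional probability $O(N_i^{-2})$. So for large $N_0$, the two runs agree with probability at least $0.9$.

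The simulated output depends on $r$ only through $r^{(N_Q)}$. Therefore the true output satisfies
\[
\PP\big(\big||\hat X|-r\big|\le3\sqrt\delta\big)\le0.1+6\sqrt\delta\,2^{N_Q}.
\]
Under $\mu^\delta$ the same annulus has mass at least $1-e^{-9/2}>0.98$. So the accuracy guarantee makes the left side at least $0.48$. Hence $N_Q\ge\frac12\log_2(1/\delta)-4$. Together with $N_Q=O_{\varepsilon_0}(2^Q)$, this proves the theorem. \qed

\end{document}
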